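# A sharp logarithmic smoothness threshold for root n estimation of convolution densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Hölder type assumptions, the density of a sum $u_1(X_1)+\dots+u_m(X_m)$ is known to have $n^{1/2}$-consistent estimators with Gaussian limits in $C_0(\mathbb R)$ and $L_1$. By adding a high frequency correction to a kernel estimator, we obtain the same limit theorems under strictly weaker conditions. In $L_1$ our tail condition is also necessary. Suppose, for example, that the summands have compactly supported densities whose characteristic functions satisfy $\int|\phi_j(t)|^2\log^{2\beta_j}(e+|t|)\,dt<\infty$ with $\beta_j\ge0$. If $\sum\beta_j-\min\beta_j\ge1/2$, the limit theorem holds in $L_1$, and for $m\ge3$ also in $C_0(\mathbb R)$. Below this threshold, in the models where the $u_j(X)$ are independent or coincide, no estimator is $n^{1/2}$-consistent throughout the class, and we find the best rate. Our estimators may need exponential time. For $m=2$, a polynomial time estimator with a uniform polynomial $L_1$ rate would solve a lattice problem that is believed to be hard.

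*AMS subject classifications.* 62G07, 62G20, 60F17.

*Key words and phrases.* Convolution density, local U-statistic, empirical characteristic function, thresholding, functional central limit theorem, lower bound.

## 1. Introduction

A functional of a density can have a finite information bound and yet admit no $n^{1/2}$-consistent estimator unless some smoothness is assumed; see Ritov and Bickel (1990). It is then natural to ask how much smoothness is needed. For $\int f(x)^2\,dx$ the critical Hölder order is $1/4$, by Bickel and Ritov (1988). We study this question for the density of a sum of independent random variables.

Frees (1994) found that such a density can be estimated at a point at the rate $n^{-1/2}$. Schick and Wefelmeyer (2004) prove functional central limit theorems in $L_1$ and in $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity. They assume that the density of the sum is smooth of order greater than one, and that the sums omitting one term have densities with integrable derivatives. In $L_1$ they add a tail condition which implies finite variances. Schick and Wefelmeyer (2007) treat densities of bounded variation, and somewhat rougher ones, in weighted $L_1$-spaces. Giné and Mason (2007) prove limit theorems in all $L_p$ for the estimator of Frees centered at its mean. Their conditions are nearly minimal for that process, but further smoothness is needed to remove the bias. For related results see Giné and Nickl (2008), Nickl (2009), and Chesneau, Comte and Navarro (2013). To our knowledge, the bias in this literature is always controlled through smoothness of some positive power order.

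Here we show that the critical smoothness is logarithmic, in $L_1$ for two or more summands and in $C_0(\mathbb R)$ for three or more, and we determine it. Let $X,X_1,\dots,X_n$ be independent with law $P$. Let $u_1,\dots,u_m$, $m\ge2$, be known real measurable functions such that $u_j(X)$ has a density $f_j$, with characteristic function $\phi_j$. For a nonempty $A\subset\{1,\dots,m\}$ let $f_A$ be the convolution of the $f_j$ with $j\in A$. The target is $g=f_1*\dots*f_m$. Write $g_i$ for the convolution with $f_i$ omitted, and $\psi,\psi_i$ for the characteristic functions of $g,g_i$. Put
$$\xi_y(x)=\sum_{i=1}^m\big(g_i(y-u_i(x))-g(y)\big),\qquad \mathbb H_n(y)=n^{-1/2}\sum_{r=1}^n\xi_y(X_r).$$
We say that an estimator $\hat g$ *obeys the limit theorem* in $C_0(\mathbb R)$ or $L_1$ if, in the corresponding norm,
$$\|n^{1/2}(\hat g-g)-\mathbb H_n\|=o_p(1),\tag{1.1}$$
and $n^{1/2}(\hat g-g)$ converges in distribution in that space to a centered Gaussian process with covariance $E\,\xi_y(X)\xi_z(X)$. This is the conclusion of Theorems 1 and 2 of Schick and Wefelmeyer (2004).

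Write $\mathcal Fh(t)=\int e^{\mathrm itx}h(x)\,dx$. Fix an even infinitely differentiable function $\kappa$ with $\mathbf 1_{[-1,1]}\le\kappa\le\mathbf 1_{[-2,2]}$, and define the kernel $K$ by $\mathcal FK=\kappa$. Throughout,
$$b=(\log n)^3/n,\qquad K_b(x)=K(x/b)/b,\qquad \ell(t)=\log(e+|t|).$$
We start from the U-statistic of Frees,
$$\tilde g(y)=\frac{(n-m)!}{n!}\sum K_b\big(y-u_1(X_{r_1})-\dots-u_m(X_{r_m})\big),$$
where the sum is over distinct indices, and add an estimator of $\Delta=g-K_b*g$. Under our assumptions $\Delta$ may decay only logarithmically. It can nevertheless be estimated with error $o_p(n^{-1/2})$, because frequencies that are too weak to be detected in a summand contribute very little to a convolution. None of our estimators requires knowledge of the degree of smoothness.

Several ingredients are borrowed. The observation on weak frequencies is familiar in additive combinatorics; see Tao and Vu (2006, Chapter 4). For thresholding in density estimation see Donoho, Johnstone, Kerkyacharian and Picard (1996), and for thresholding of the empirical characteristic function see Ammous, Dedecker and Duval (2023). In $L_1$ we also use the minimum distance selection of Yatracos (1985) and Devroye and Lugosi (2001).

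Sections 2 and 3 contain the limit theorems in $C_0(\mathbb R)$ and $L_1$. Each applies to every distribution covered by the corresponding theorem of Schick and Wefelmeyer (2004). Section 4 shows that the logarithmic conditions are sharp and gives the rates below the threshold. Section 5 concerns computing time. Constants $C$ may change from line to line. They do not depend on $n$, on the frequency, or on the indices of summation.

## 2. Convergence in $C_0(\mathbb R)$

We use two known results. First, a centered random element $\zeta$ of $L_1$ satisfies the central limit theorem if and only if
$$\int\big(E|\zeta(y)|^2\big)^{1/2}\,dy<\infty;\tag{2.1}$$
see Araujo and Giné (1980, pp. 206–207). The second result involves the following condition.

**(D)** The $g_i$ are bounded, the class $\{\xi_y:y\in\mathbb R\}$ is $P$-Donsker, and $y\mapsto\xi_y$ is uniformly continuous as a map into $L_2(P)$.

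Theorem 1 and Remark 2 of Giné and Mason (2007) show that (D) implies
$$\|n^{1/2}(\tilde g-K_b*g)-\mathbb H_n\|_\infty=o_p(1),\tag{2.2}$$
provided the kernel has bounded variation, $b\to0$, and $nb/\log^2(1/b)\to\infty$. Our kernel and bandwidth qualify.

We shall also use Hoeffding's inequality. Let $\bar\zeta$ be an average of $\nu$ independent complex random variables of modulus at most one. Treating real and imaginary parts separately gives
$$P\big(|\bar\zeta-E\bar\zeta|>3(\ell(t)/\nu)^{1/2}\big)\le4e^{-9\ell(t)/4}\le4(e+|t|)^{-2}.\tag{2.3}$$

Let $\hat\phi_j$ be the empirical characteristic function of $u_j(X_1),\dots,u_j(X_n)$. Put $\hat\psi=\hat\phi_1\cdots\hat\phi_m$ and $\tau(t)=6(\ell(t)/n)^{1/2}$. The sets
$$D_{\min}=\{t:\min_j|\hat\phi_j(t)|>\tau(t)\},\qquad D_{\max}=\{t:\max_j|\hat\phi_j(t)|>\tau(t)\}$$
are bounded and symmetric. Define $\hat g_{\min}$ and $\hat g_{\max}$ as $\tilde g+\hat\Delta$, where
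$$\hat\Delta(y)=\frac1{2\pi}\int_D(1-\kappa(bt))\,\hat\psi(t)\,e^{-\mathrm ity}\,dt$$
with $D=D_{\min}$ and $D=D_{\max}$, respectively. The two estimators agree when $u_1=\dots=u_m$.

**THEOREM 1.** *The estimator $\hat g_{\min}$ obeys the limit theorem in $C_0(\mathbb R)$ under either of the following conditions.*

*(a) $\ell^{1/2}\psi_i$ is integrable for every $i$.*

*(b) Condition (D) holds, and $\int_{|t|>T}|\psi(t)|\,dt=O(T^{-s})$ as $T\to\infty$ for some $s>1/2$.*

*The estimator $\hat g_{\max}$ obeys the limit theorem in $C_0(\mathbb R)$ under the following condition.*

*(c) $m\ge3$, all $f_j$ are square integrable, and $\ell^{1/2}\psi_i$ is integrable for at least one $i$.*

PROOF. Under (a) or (c), all $\psi_i$ are integrable. In case (c) this is because each has two square integrable factors. We may therefore take $g_i\in C_0(\mathbb R)$. The function $y\mapsto\xi_y(X)$ is the inverse Fourier transform of
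$$\zeta(t)=\sum_{i=1}^m\psi_i(t)\big(e^{\mathrm itu_i(X)}-\phi_i(t)\big),$$
which satisfies (2.1). Fourier inversion is continuous from $L_1$ to $C_0(\mathbb R)$, so $\mathbb H_n$ converges in distribution in $C_0(\mathbb R)$. Together with uniform continuity of the $g_i$, this gives (D).

Thus (D) and (2.2) hold in all three cases. Moreover, $\psi$ is integrable, so $g\in C_0(\mathbb R)$ and
$$\|\hat\Delta-\Delta\|_\infty\le R=\int_{|t|>1/b}|\mathbf 1_D(t)\hat\psi(t)-\psi(t)|\,dt.$$
It suffices to prove $ER=o(n^{-1/2})$. Indeed, (1.1) then follows from (2.2), and (D) gives convergence in distribution in the space of bounded functions. This is convergence in $C_0(\mathbb R)$, since the estimators and $g$ lie in that closed subspace.

Let $\Omega_t$ be the event that $\max_j|\hat\phi_j(t)-\phi_j(t)|>\tau(t)/2$. The integrand of $R$ is at most 2. By (2.3), the events $\Omega_t$ therefore contribute at most $16mb=o(n^{-1/2})$ to $ER$. We now fix $t$ and work outside $\Omega_t$.

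Take $D=D_{\min}$. If $t\in D$, then $|\hat\phi_j-\phi_j|\le\tau/2\le|\phi_j|$ for all $j$. Telescoping gives
$$|\hat\psi-\psi|\le2^{m-1}\sum_i|\hat\phi_i-\phi_i||\psi_i|\le C\min\Big(|\psi|,\ \tau\sum_i|\psi_i|\Big).$$
If $t\notin D$, then $|\phi_i|\le3\tau/2$ for some $i$, and $|\psi|$ has the same bound. Hence
$$ER\le Cb+C\int_{|t|>1/b}\min\Big(|\psi|,\ n^{-1/2}\ell^{1/2}\sum_i|\psi_i|\Big)\,dt.$$
This is $o(n^{-1/2})$ under (a), and $O(b+b^s)=o(n^{-1/2})$ under (b).

Now take $D=D_{\max}$ and $m\ge3$, and put $a=\max_j|\phi_j|$. If $t\in D$, then $a>\tau/2$, so $|\hat\phi_j|\le2a$ for all $j$ and
$$|\hat\psi-\psi|\le(2a)^{m-1}\sum_j|\hat\phi_j-\phi_j|.$$
The right-hand side has expectation at most $Ca^2n^{-1/2}$. If $t\notin D$, then $|\phi_i|\le3\tau/2$ for every $i$. Thus, for any $i$,
$$ER\le Cb+Cn^{-1/2}\int_{|t|>1/b}a^2\,dt+C\int_{|t|>1/b}\min(\tau,|\phi_i|)\,|\psi_i|\,dt.\tag{2.4}$$
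Under (c), $a^2$ is integrable, and the bound is $o(n^{-1/2})$ for the index $i$ in that condition. □

REMARK 1. The assumptions of Theorem 1 of Schick and Wefelmeyer (2004) imply (b). There the $g_i$ are absolutely continuous with integrable derivatives, and $\mathbb H_n$ is shown to converge in $C_0(\mathbb R)$, so (D) holds. In addition, $g^{(r)}$ is Hölder of order $\alpha>0$ for some $r\ge1$. The $(r+1)$-th difference of $g$ with step $1/T$ is then $O(T^{-r-\alpha})$ in the sup-norm. It is $O(T^{-1})$ in $L_1$, because $g=f_1*g_1$. Plancherel's identity gives
$$\int_{T<|t|\le2T}|\psi(t)|^2\,dt=O(T^{-1-r-\alpha}).$$
The Cauchy–Schwarz inequality and summation over dyadic blocks yield (b) with $s=(r+\alpha)/2$.

Condition (b) also holds if the $f_j$ have bounded variation. In that case (D) is verified in Example 1 of Giné and Mason (2007), and $\psi(t)=O(t^{-2})$.

## 3. Convergence in $L_1$

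We first determine when $\mathbb H_n$ converges in $L_1$. For a nonnegative measurable function $h$ put
$$M(h)=\sum_{k\in\mathbb Z}\Big(\int_k^{k+1}h(x)\,dx\Big)^{1/2}.$$
The relevant condition is the following.

**(L)** $M(f_i)<\infty$ and $M(g_i^2)<\infty$ for $i=1,\dots,m$.

**LEMMA 1.** *Let $h,w$ be nonnegative measurable functions, neither zero almost everywhere. For some $c_w>0$,*
$$c_wM(h)\le\int(h*w)^{1/2}\le M(h*w)\le2^{1/2}M(h)M(w).\tag{3.1}$$
*Moreover, $\mathbb H_n$ converges in distribution in $L_1$ if and only if (L) holds.*

PROOF. Let $h_k,w_k$ be the restrictions of $h,w$ to $[k,k+1)$. The middle inequality is the Cauchy–Schwarz inequality. The last follows from subadditivity of $M$, since $h_k*w_l$ vanishes outside $[k+l,k+l+2]$ and has integral $\int h_k\int w_l$.

For the first inequality we may assume, by monotone convergence, that $h$ is bounded. Fix $l$ with $\int w_l^{1/2}>0$. Jensen's inequality for the density $h_k/\int h_k$ gives
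$$\int(h_k*w_l)^{1/2}\ge\Big(\int h_k\Big)^{1/2}\int w_l^{1/2}.$$
At almost every point, at most two of the functions $h_k*w_l$, $k\in\mathbb Z$, are nonzero. Hence $\sum_k(h_k*w_l)^{1/2}\le2(h*w)^{1/2}$, and summation over $k$ proves (3.1).

Put $\sigma^2(y)=E\xi_y(X)^2$. Since the $g_i$ are nonnegative,
$$\max_i(g_i^2*f_i)^{1/2}-mg\le\sigma\le\sum_i(g_i^2*f_i)^{1/2}.$$
Apply (3.1) to $(g_i^2,f_i)$ and to $(f_i,g_i^2)$. It follows that $\sigma$ is integrable exactly when (L) holds. Now use (2.1). □

To measure smoothness locally, fix a nonnegative infinitely differentiable function $\chi$ with support in $(-1,1)$ whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, sum to one. For $\beta\ge0$ and integrable $h$ put
$$|h|_\beta=\|\ell^\beta\mathcal Fh\|_2,\qquad W_\beta(h)=\sum_k|\chi_kh|_\beta.$$
By Plancherel's identity, $W_0(h)$ is finite if and only if $M(h^2)$ is. Similarly, $|h|_{1/2}$ is finite if and only if $h\in L_2$ and
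$$\int_0^1\|h(\cdot+s)-h\|_2^2\,\frac{ds}s<\infty.\tag{3.2}$$
Let $\Lambda=(\pi/2)\mathbb Z$.

**LEMMA 2.** *For $\beta,\beta'\ge0$ and integrable $h,h'$,*
$$\sup_{t\in\mathbb R}\ell(t)^{2\beta}|\mathcal F(\chi_kh)(t)|^2+\sum_{t\in\Lambda}\ell(t)^{2\beta}|\mathcal F(\chi_kh)(t)|^2\le C|\chi_kh|_\beta^2,\tag{3.3}$$
$$W_{\beta+\beta'}(h*h')\le CW_\beta(h)W_{\beta'}(h').\tag{3.4}$$
*If $h$ has compact support, then $W_\beta(h)$ is finite if and only if $|h|_\beta$ is.*

PROOF. We have $\ell(s+t)\le2\ell(s)\ell(t)$. So, if $\eta$ is any translate of a fixed smooth function with compact support,
$$\ell^\beta|\mathcal F(\eta h)|\le v*(\ell^\beta|\mathcal Fh|),\qquad v(t)=C/(1+t^2).$$
Taking $\eta=\chi_k$ gives $|\chi_kh|_\beta\le C|h|_\beta$. With $|h|_\beta\le W_\beta(h)$, this proves the last assertion.

For (3.3), replace $h$ by $\chi_kh$ and take $\eta=1$ on $[k-1,k+1]$. Then use $(v*u)^2\le\|v\|_1\,v*u^2$ and the boundedness of $s\mapsto\sum_{t\in\Lambda}v(t-s)$.

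By (3.3),
$$|(\chi_kh)*(\chi_lh')|_{\beta+\beta'}\le C|\chi_kh|_\beta\,|\chi_lh'|_{\beta'}.$$
The support of this convolution meets the supports of at most five $\chi_j$, so its $W_{\beta+\beta'}$-norm has a bound of the same form. Summing over $k,l$ gives (3.4). □

We now construct a pilot estimator for each nonempty proper subset $A$ of $\{1,\dots,m\}$. Let $N=\lfloor n/(2m)\rfloor$, and for $r=1,\dots,N$ put
$$Y_r=\sum_{j\in A}u_j(X_{(r-1)m+j}),\qquad Z_r=\sum_{j\notin A}u_j(X_{(r-1)m+j}).$$
These are independent samples from $f_A$ and $f_{A^c}$. Let $\nu_k$ be the number of $r$ with $|Y_r-k|<1$, and set
$$\hat\alpha_k(t)=\frac1N\sum_r\chi_k(Y_r)e^{\mathrm itY_r},\qquad\hat\theta_l(t)=\frac1N\sum_r\chi_l(Z_r)e^{\mathrm itZ_r},$$
$$\tilde\alpha_k(t)=\hat\alpha_k(t)\,\mathbf 1\big\{|\hat\alpha_k(t)|>6(\nu_k\ell(t))^{1/2}/N\big\}.$$
With $e_{klt}(y)=\frac14\mathbf 1\{|y-k-l|<2\}e^{-\mathrm ity}$, define
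$$\check g_A=\sum_{k,l\in\mathbb Z}\sum_{t\in\Lambda}\tilde\alpha_k(t)\hat\theta_l(t)e_{klt},\qquad\hat\Delta_A=\check g_A-K_b*\check g_A.$$
The sum is real and has finitely many nonzero terms, since $\tilde\alpha_k(t)\ne0$ requires $36\ell(t)<\nu_k$. Only one factor is thresholded, and as a result only the other has to be smooth. The dependence of the threshold on $\nu_k$ avoids any logarithmic loss in the tails.

**LEMMA 3.** *If all $M(f_j)$ are finite, $W_0(f_A)<\infty$ and $W_{1/2}(f_{A^c})<\infty$, then $E\|\hat\Delta_A-\Delta\|_1=o(n^{-1/2})$.*

PROOF. Put $\alpha_k=\mathcal F(\chi_kf_A)$, $\theta_l=\mathcal F(\chi_lf_{A^c})$, $p_k=P(|Y_1-k|<1)$ and $q_l=P(|Z_1-l|<1)$. Cells with $p_k=0$ can be ignored. By (3.1), $\sum p_k^{1/2}$ and $\sum q_l^{1/2}$ are finite. We claim that
$$E|\tilde\alpha_k(t)-\alpha_k(t)|^2\le Cp_k\ell(t)/N,\tag{3.5}$$
$$E|\tilde\alpha_k(t)|^2\le8|\alpha_k(t)|^2+8p_k^2(e+|t|)^{-2}.\tag{3.6}$$
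The first bound follows from $E|\hat\alpha_k-\alpha_k|^2\le p_k/N$ and $|\tilde\alpha_k-\hat\alpha_k|^2\le36\nu_k\ell/N^2$.

For the second, condition on $\nu_k=\nu\ge1$. Then $\hat\alpha_k=\nu\bar\zeta/N$, where $\bar\zeta$ is distributed as an average as in (2.3) with mean $\alpha_k/p_k$. The coefficient is retained only if $|\bar\zeta|>6(\ell/\nu)^{1/2}$, which forces $\nu\ge2$. Outside the event in (2.3), it also forces $|\bar\zeta|\le2|\alpha_k|/p_k$. Therefore
$$E\big(|\tilde\alpha_k|^2\mid\nu_k\big)\le\frac{4\nu_k^2\mathbf 1\{\nu_k\ge2\}}{N^2}\Big(\frac{|\alpha_k|^2}{p_k^2}+(e+|t|)^{-2}\Big).$$
Since $E\nu_k^2\mathbf 1\{\nu_k\ge2\}\le2E\nu_k(\nu_k-1)\le2N^2p_k^2$, we get (3.6).

The density $g$ is the sum of the functions $(\chi_kf_A)*(\chi_lf_{A^c})$. Each vanishes outside $(k+l-2,k+l+2)$ and has the Fourier series $\sum_{t\in\Lambda}\alpha_k(t)\theta_l(t)e_{klt}$ on that interval. Thus
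$$\check g_A-g=\sum_{k,l}\sum_{t\in\Lambda}d_{kl}(t)e_{klt},\qquad d_{kl}=\tilde\alpha_k(\hat\theta_l-\theta_l)+(\tilde\alpha_k-\alpha_k)\theta_l.\tag{3.7}$$
For any square summable coefficients, the Cauchy–Schwarz inequality and Parseval's identity give
$$\Big\|\sum_{t\in\Lambda}d(t)e_{klt}\Big\|_1\le\Big(\sum_{t\in\Lambda}|d(t)|^2\Big)^{1/2}.\tag{3.8}$$
By independence, (3.5) and (3.6), we have $NE|d_{kl}(t)|^2\le Cs_{kl}(t)^2$, where
$$s_{kl}(t)^2=q_l\big(|\alpha_k(t)|^2+p_k^2(e+|t|)^{-2}\big)+p_k\ell(t)|\theta_l(t)|^2.$$
These numbers do not depend on $n$, and (3.3) shows that
$$\sum_{k,l}\Big(\sum_{t\in\Lambda}s_{kl}(t)^2\Big)^{1/2}\le C\big(W_0(f_A)+1\big)\sum_lq_l^{1/2}+CW_{1/2}(f_{A^c})\sum_kp_k^{1/2}<\infty.\tag{3.9}$$
For a finite set $F$ of triples $(k,l,t)$, it follows that
$$N^{1/2}E\|\hat\Delta_A-\Delta\|_1\le C\sum_Fs_{kl}(t)\|e_{klt}-K_b*e_{klt}\|_1+C\sum_{k,l}\Big(\sum_{t:(k,l,t)\notin F}s_{kl}(t)^2\Big)^{1/2}.$$
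The first term tends to zero for fixed $F$. By (3.9), the second is arbitrarily small for large $F$. □

It remains to choose between the corrections. Let $\mathcal C$ consist of the zero function and the $\hat\Delta_A$. Let $\mathcal H$ consist of the functions $\operatorname{sign}(c-c')$ with $c,c'\in\mathcal C$. Both families depend only on the first half of the sample. For $h\in\mathcal H$, let $U(h)$ be the U-statistic with kernel
$$(h-K_b*h)\big(u_1(x_1)+\dots+u_m(x_m)\big),$$
computed from the second half. Define $\hat g_{\rm sel}=\tilde g+\hat\Delta$, where $\hat\Delta$ is the first member of $\mathcal C$, in a fixed order, that minimizes
$$Q(c)=\max_{h\in\mathcal H}\Big|\int hc-U(h)\Big|.$$

**THEOREM 2.** *If some estimator obeys the limit theorem in $L_1$, then (L) holds. Conversely, if (L) holds, then $\hat g_{\rm sel}$ obeys the limit theorem in $L_1$ under either of the following conditions.*

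*(a) $W_0(f_A)$ and $W_{1/2}(f_{A^c})$ are finite for some nonempty proper subset $A$.*

*(b) $\|g(\cdot+x)-g\|_1=O(|x|^s)$ as $x\to0$ for some $s>1/2$.*

PROOF. Necessity follows from (1.1) and Lemma 1. Assume (L). By the Hoeffding decomposition,
$$E\big(\tilde g(y)-K_b*g(y)-n^{-1/2}K_b*\mathbb H_n(y)\big)^2\le Cn^{-2}\,(K_b^2*g)(y).$$
Since $K$ decreases rapidly, $M(K_b^2)=O(b^{-1/2})$. Also $M(g)<\infty$ by (3.1). Another application of (3.1) shows that the remainder above has expected $L_1$-norm $O(n^{-1}b^{-1/2})=o(n^{-1/2})$. By Lemma 1, $\mathbb H_n$ is tight in $L_1$. Convolution with $K_b$ tends to the identity uniformly on compact subsets of $L_1$. Hence
$$\|n^{1/2}(\tilde g-K_b*g)-\mathbb H_n\|_1=o_p(1).\tag{3.10}$$

Next condition on the first half of the sample. As $K$ is even, $U(h)$ has mean $\int h\Delta$. The expectation of its kernel, given that the $i$-th argument is $x$, equals
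$$\int h(u_i(x)+z)\,(g_i-K_b*g_i)(z)\,dz.$$
This is bounded in modulus by $\varepsilon_n=\max_i\|g_i-K_b*g_i\|_1$, which tends to zero. The kernel itself is bounded by $1+\|K\|_1$. So the conditional variance of $U(h)$ is at most $C(\varepsilon_n^2/n+1/n^2)$. The size of $\mathcal H$ is bounded in terms of $m$, and thus $EQ(\Delta)=o(n^{-1/2})$.

For $c\in\mathcal C$, taking $h=\operatorname{sign}(\hat\Delta-c)$ gives
$$\|\hat\Delta-c\|_1\le Q(\hat\Delta)+Q(c)\le2Q(c)\le2\|c-\Delta\|_1+2Q(\Delta).$$
Consequently,
$$\|\hat\Delta-\Delta\|_1\le3\min_{c\in\mathcal C}\|c-\Delta\|_1+2Q(\Delta).\tag{3.11}$$
Under (a), the minimum is $o_p(n^{-1/2})$ by Lemma 3. Under (b), take $c=0$ and use
$$\|\Delta\|_1\le\int|K(x)|\,\|g(\cdot-bx)-g\|_1\,dx=O(b^s)=o(n^{-1/2}).$$
Now (3.10), (3.11) and Lemma 1 give the result. □

REMARK 2. Theorem 2 of Schick and Wefelmeyer (2004) assumes that the $g_i$ are absolutely continuous with integrable derivatives, and that $(F_i(1-F_i))^{1/2}$ is integrable, where $F_i$ is the distribution function of $f_i$. The first assumption gives $M(g_i^2)\le1+\|g_i'\|_1$, and also (b) with $s=1$. The second gives $M(f_i)<\infty$, since $\int_k^{k+1}f_i\le\min(F_i(k+1),1-F_i(k))$. So Theorem 2 applies, even without their assumption on the higher derivatives of $g$.

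Giné and Mason (2007, Theorem 3) obtain (3.10) when, in addition, $g$ has a moment of order greater than one. Condition (L) also admits tails such as $x^{-2}(\log|x|)^{-3}$.

REMARK 3. For $m=2$, condition (L) already implies that $W_0(f_1)$ and $W_0(f_2)$ are finite. Then (a) only asks that $W_{1/2}$ be finite for one of the two densities. In particular, for two square integrable densities with compact support, it suffices that one of them satisfies the Dini condition (3.2).

## 4. Sharpness of the Conditions

For $\beta_1,\dots,\beta_m\ge0$, let $\mathcal P_\beta$ be the set of laws for which $M(f_j)$ and $W_{\beta_j}(f_j)$ are finite for all $j$. For compactly supported densities this just means $\ell^{\beta_j}\phi_j\in L_2$. Put
$$B=\sum_j\beta_j,\qquad\beta_*=\min_j\beta_j,\qquad\gamma=B-\beta_*,\qquad\lambda=\frac{B}{1+2\beta_*}.$$
Note that $\gamma<1/2$ if and only if $\lambda<1/2$.

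**THEOREM 3.** *Let $P\in\mathcal P_\beta$.*

*(a) If $\gamma\ge1/2$, then $\hat g_{\rm sel}$ obeys the limit theorem in $L_1$. If also $m\ge3$, then $\hat g_{\max}$ obeys it in $C_0(\mathbb R)$.*

*(b) If $\gamma<1/2$, then $\|\hat g_{\rm sel}-g\|_1=O_p(n^{-\lambda})$. If also $m\ge3$, then $\|\hat g_{\max}-g\|_\infty=O_p(n^{-\lambda})$.*

PROOF. Choose $i$ with $\beta_i=\beta_*$. By (3.4), condition (L) holds and $W_\gamma(g_i)<\infty$. By (3.3) and the triangle inequality, every $\ell^{\beta_j}\phi_j$ lies in $L_2\cap L_\infty$. For $m\ge3$, it follows that $\ell^\gamma\psi_i$ and all $\psi_j$ are integrable. Part (a) now follows from Theorem 2(a) with $A=\{i\}$ and from Theorem 1(c).

For (b), distinguishing the cases $x\le n^{1/(1+2\beta_*)}$ and $x>n^{1/(1+2\beta_*)}$ gives
$$\min\big((x/n)^{1/2},x^{-\beta_*}\big)\le n^{-\lambda}x^\gamma,\qquad x\ge1.\tag{4.1}$$
If $m\ge3$, this bounds the last term of (2.4) by $Cn^{-\lambda}\|\ell^\gamma\psi_i\|_1$. Condition (D) holds as in the proof of Theorem 1, so the sup-norm rate follows from (2.2).

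In $L_1$ take $A=\{i\}$. From (3.3), (3.5), (3.6) and (4.1),
$$\begin{aligned}E|\tilde\alpha_k-\alpha_k|^2&\le C\big(p_k+|\chi_kf_i|_{\beta_*}^2\big)\min\big(\ell/n,\ell^{-2\beta_*}\big)\\&\le C\big(p_k+|\chi_kf_i|_{\beta_*}^2\big)n^{-2\lambda}\ell^{2\gamma}.\end{aligned}$$
By (3.8) and (3.3), the second part of $d_{kl}$ in (3.7) contributes at most
$$Cn^{-\lambda}\big(M(f_i)+W_{\beta_*}(f_i)\big)W_\gamma(g_i)$$
to $E\|\check g_A-g\|_1$. The first part contributes $O(n^{-1/2})$, as before. Thus $E\|\hat\Delta_A-\Delta\|_1=O(n^{-\lambda})$, and (3.10) and (3.11) complete the proof. □

We prove lower bounds in two models. In the first, $X$ has $m$ independent real coordinates and $u_j$ is the $j$-th coordinate. In the second, $X$ is real, every $u_j$ is the identity, and the $\beta_j$ are equal. The idea is to hide a single cosine among very many frequencies. Superposing perturbations to defeat an estimator at one fixed distribution is a device used by Devroye (1983) and Ritov and Bickel (1990).

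**THEOREM 4.** *Consider either model, and let $\bar g_n$ be any sequence of estimators. Let $w$ be even and nondecreasing on $[0,\infty)$ with $1\le w\le\ell$, and let $v_n>0$. Assume one of the following.*

*(a) $w=\ell$ and $v_n=o(n^{-\lambda})$.*

*(b) $w(t)=o(\ell(t))$ as $t\to\infty$, $\gamma=1/2$ and $v_n=n^{-1/2}$.*

*Then the model contains a law with continuous densities $f_j$, supported in $[-1,1]$ and satisfying $w^{\beta_j}\phi_j\in L_1\cap L_\infty$, under which $\int_{-m}^m|\bar g_n-g|$ is not $O_p(v_n)$.*

PROOF. If $q$ has period one, then $\int\chi q=\int_0^1q$. We construct trigonometric polynomials $q_j^r$, $r=0,1,\dots$, with period one, mean one and values in $[1/2,3/2]$. Then the $\chi q_j^r$ are densities. In the second model they will not depend on $j$. Start with $q_j^0=1$.

At stage $r\ge1$, given the numbers $n_s,\rho_s$ from the earlier stages, put
$$\delta_r=2^{-r-1}\min\big(\{1\}\cup\{\rho_s/n_s:1\le s<r\}\big).$$
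For an integer $T$ set $V=w(8\pi T)$ and
$$a_j=\delta_rV^{-\beta_j},\qquad a=\max_ja_j,\qquad n_r=\Big\lfloor\frac{\log T}{2ma^2}\Big\rfloor,\qquad\rho_r=\prod_j\frac{a_j}2.$$
Let $T\to\infty$ with $\delta_r$ fixed. Then $n_r\to\infty$. In case (a), $n_r\asymp(\log T)^{1+2\beta_*}$ and $\rho_r\asymp(\log T)^{-B}\asymp n_r^{-\lambda}$. In case (b), $n_r\rho_r^2\asymp(\log T)/V\to\infty$. So we can fix $T\ge16$, larger than the degrees of all $q_j^{r-1}$, such that
$$n_r\ge r,\qquad\rho_r\ge r\,v_{n_r}.$$

For $k=T+1,\dots,2T$ consider the densities
$$\chi(x)\big(q_j^{r-1}(x)+a_j\cos2\pi kx\big),\qquad j=1,\dots,m.$$
The factor in parentheses lies in $[1/2,3/2]$, since $\sum_s\delta_s\le1/2$. Let $g^{(k)}$ be the convolution of these densities, and $P_k$ the corresponding law of a sample of size $n_r$. Let $P_0$ be the law of the sample without the cosine terms.

We have $\mathcal Fg^{(k)}(2\pi k)=\rho_r$, whereas $\mathcal Fg^{(k')}(2\pi k)=0$ for $k'\ne k$. The $g^{(k)}$ are therefore at least $\rho_r$ apart in $L_1[-m,m]$, and the $T$ events
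$$E_k=\Big\{\int_{-m}^m|\bar g_{n_r}-g^{(k)}|<\rho_r/2\Big\}$$
are disjoint. Choose $k$ with $P_0(E_k)\le1/T$. The likelihood ratio for one coordinate of one observation has second moment
$$1+a_j^2\int_0^1\frac{\cos^22\pi kx}{q_j^{r-1}(x)}\,dx\le1+a^2.$$
Hence $\int(dP_k/dP_0)^2\,dP_0\le\exp(mn_ra^2)\le T^{1/2}$. By the Cauchy–Schwarz inequality,
$$P_k(E_k)\le T^{-1/4}\le1/2.\tag{4.2}$$
With this $k$, put $q_j^r(x)=q_j^{r-1}(x)+a_j\cos2\pi kx$. This completes stage $r$.

The $\chi q_j^r$ converge uniformly to continuous densities $f_j$. To check their smoothness, note that at stage $r$
$$w(t)\le2V\ell(t\pm2\pi k),\qquad t\in\mathbb R.$$
For $|t|\le8\pi T$ this follows from monotonicity, and otherwise from $|t\pm2\pi k|\ge|t|/2$. Since $\mathcal F\chi$ decreases rapidly, $w^{\beta_j}\mathcal F(\chi q_j^r-\chi q_j^{r-1})$ has norm at most $C\delta_r$ in both $L_1$ and $L_\infty$. Summing over $r$ gives $w^{\beta_j}\phi_j\in L_1\cap L_\infty$.

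Finally,
$$\|f_j-\chi q_j^r\|_1\le\sum_{s>r}\delta_s\le2^{-r}\rho_r/n_r.$$
Passing from stage $r$ to the limit thus changes the law of a sample of size $n_r$ by at most $m2^{-r}$ in total variation. It changes the convolution by at most $m2^{-r}\rho_r$ in $L_1$. By (4.2), under the limiting law and for large $r$,
$$P\Big(\int_{-m}^m|\bar g_{n_r}-g|\ge r\,v_{n_r}/4\Big)\ge\frac12-m2^{-r}.$$
This proves the theorem. □

REMARK 4. In both models, Theorems 3 and 4(a) show that an estimator which is $n^{1/2}$-consistent in $L_1$ at every law in $\mathcal P_\beta$ exists if and only if
$$\sum_j\beta_j-\min_j\beta_j\ge\frac12.$$
Below this threshold the rate $n^{-\lambda}$ cannot be improved. For $m\ge3$ the same statements hold in the sup-norm. For a common exponent the threshold is $1/(2(m-1))$.

With this common exponent, Theorem 4(b) yields bounded compactly supported densities with $w^{1/2}\psi_i\in L_1\cap L_2$ for every $i$. So $\ell$ cannot be replaced by a monotone weight of smaller order in Theorem 1(a) or 1(c), whatever estimator is used. The same is true of the condition $\ell^{1/2}\psi_i\in L_2$, which is the smoothness condition of Theorem 2(a) for $A=\{i\}$ and compact supports.

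REMARK 5. The restriction to $m\ge3$ in the sup-norm part of Theorem 3 reflects a known obstacle. If $m=2$ and $u_2=-u_1$, then $g(0)=\int f_1^2$. This cannot be estimated at the rate $n^{-1/2}$ uniformly over Hölder balls of order below $1/4$; see Bickel and Ritov (1988). Parts (a) and (b) of Theorem 1 do apply to $m=2$.

## 5. Computational Aspects

Our estimators inspect frequencies up to $e^{n/36}$. For $\hat g_{\min}$ and $\hat g_{\max}$, discarding the frequencies beyond $T$ adds at most $\int_{|t|>T}|\psi|$ to the error bound $R$. If this integral decays like a power of $T$, a range polynomial in $n$ is enough. Under logarithmic smoothness the situation is different.

Let $m=2$ and $u_1(x)=u_2(x)=x$. Let $\mathcal B(\beta,L)$ be the set of densities $f$ on $[0,1]$ with $|f|_\beta\le L$. For $\beta\ge1/2$, the bounds in Section 3 give $E\|\hat g_{\rm sel}-g\|_1=O(n^{-1/2})$ uniformly on this set. Indeed, $\int\sigma$, $M(g)$, $\varepsilon_n$ and the right-hand side of (3.9) are uniformly bounded there. We show that a fast estimator is unlikely to come close to this.

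The $4d^{1/2}$-unique shortest vector problem asks for a shortest nonzero vector in a $d$-dimensional lattice, given that all vectors not parallel to it are longer by a factor of at least $4d^{1/2}$. Consider the densities
$$Q_{h,s}(x)=\sum_{j\in\mathbb Z}e^{-\pi sj^2}e^{2\pi\mathrm ijhx},\qquad0\le x<1.$$
Regev (2004; Theorem 4.1 of the arXiv version) proves the following for a certain constant $c$. Suppose an algorithm running in time polynomial in $d$ distinguishes, with non-negligible advantage, samples of the uniform density from samples of $Q_{h,s}$, for every integer $1\le h\le2^{cd^2}$ and every $s\in[1/16,1/4)$. Then the lattice problem has a randomized polynomial time solution.

The reduction below is similar to the one used by Bruna, Regev, Song and Tang (2021) for Gaussian mixtures. Algorithms access real arguments through their binary digits.

**PROPOSITION 1.** *Let $\beta\ge0$ and $\epsilon>0$. Suppose that $\bar g_n(y)$ can be computed from $y$ and the sample in time polynomial in $n$, and that for every large $L$*
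$$\sup_{f\in\mathcal B(\beta,L)}P_f\big(\|\bar g_n-f*f\|_1>n^{-\epsilon}\big)\to0.$$
*Then the $4d^{1/2}$-unique shortest vector problem can be solved in randomized polynomial time.*

PROOF. Let $Q$ be either the uniform density or one of the $Q_{h,s}$ above, and put $a=d^{-\lceil2\beta\rceil}$. From samples of $Q$ we can generate samples of $f=(1-a)\mathbf 1_{[0,1)}+aQ$. The function $\mathbf 1_{[0,1)}(x)e^{\mathrm i\omega x}$ has $|\cdot|_\beta$-norm at most $C\ell(\omega)^\beta$, and $\ell(2\pi jh)\le Cd^2\ell(j)$. So $f\in\mathcal B(\beta,L)$ with $L$ independent of $d,h,s$. Also $f\le5$, so we may truncate $\bar g_n$ to take values in $[0,5]$.

Let $g_0$ be the triangular density on $[0,2]$. If $Q$ is uniform, then $f*f=g_0$. Otherwise, comparing Fourier transforms at $2\pi h$ gives
$$\|f*f-g_0\|_1\ge a^2e^{-2\pi s}>a^2/5.$$
Take $n=d+\lceil(100/a^2)^{1/\epsilon}\rceil$. With probability tending to one as $d\to\infty$, the integral $\int_0^2|\bar g_n-g_0|$ is at most $a^2/100$ in the first case and at least $19a^2/100$ in the second. A Monte Carlo average over $d/a^4$ uniform points approximates this integral with standard deviation at most $10a^2d^{-1/2}$. Comparing the average with $a^2/10$ distinguishes the two cases in time polynomial in $d$, and Regev's theorem applies. □
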